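\documentclass[12pt,a4paper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathsf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\err}{\operatorname{err}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title[Traffic measurements and sampled users]{Resource allocation in large communication networks: the optimal trade-off between traffic measurements and sampled users}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

The manager of a network with $m$ links and $N$ users has to find link prices inducing a nearly feasible and nearly optimal allocation. The manager knows neither the routes nor the strongly concave utilities, but can measure the aggregate link loads $k$ times and can question $n$ randomly selected users. We prove that the optimal error is
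\[ \frac{1}{k^2(n+k)} \]
up to logarithmic factors, uniformly in $N$. This holds for all $n\ge 0$ and all $k$ between a polylogarithmic threshold and a constant fraction of $m$.

In particular, aggregate traffic alone gives the rate $k^{-3}$, faster than that of accelerated gradient methods. Behind this is a method which minimizes over the $\ell_1$-ball, at the rate $k^{-3}$, any convex function that is smooth in an \emph{unknown} Hilbert norm dominated by the $\ell_1$-norm. The lower bound is attained on a chain of parallel links, over which users with identical quadratic utilities split their traffic.

\medskip
{\it Key words and phrases}: network utility maximization, duality, oracle complexity, large number of users, Wills functional, Wishart matrices

\section*{Introduction}
Let $N$ users share $m$ links with capacities $b=(b^1,\dots,b^m)$. Transmitting at the rate $x^i$, user $i$ puts the load $R_i^jx^i$ on link $j$, where $R_i\in[0,1]^m$, $R_i\neq0$. A binary vector $R_i$ describes a single path, and fractional entries describe traffic that is split in fixed proportions. The network utility maximization problem of Kelly, Maulloo and Tan \cite{Kelly} is
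\begin{equation}\label{NUM}
u(x)=\sum_{i=1}^Nu_i(x^i)\to\max,\qquad Rx=\sum_{i=1}^NR_ix^i\le b,\quad x\in\mathbb R^N_+.
\end{equation}
Denote its solution by $x^*$. The manager controls only the link prices $\lambda\in\mathbb R^m_+$, to which user $i$ reacts by the rate
\[ \overline x^i(\lambda)=\arg\max_{x\ge0}\,(u_i(x)-x\langle R_i,\lambda\rangle). \]
We judge the prices by the larger of the overload and the utility loss:
\[ \err(\lambda)=\max\Bigl\{\max_{j}\bigl((R\overline x(\lambda))^j-b^j\bigr)^+,\ u(x^*)-u(\overline x(\lambda))\Bigr\}. \]

Two kinds of information are used to find good prices. An \emph{aggregate measurement} returns the load vector $R\overline x(\lambda)$ for a chosen $\lambda\ge0$. This is the feedback of the dual gradient method of Low and Lapsley \cite{Low}, and of the fast method of Beck, Nedi\'c, Ozdaglar and Teboulle \cite{Beck}, whose error after $k$ measurements is $O(k^{-1})$. Rokhlin \cite{Rokhlin} replaced it by reactions of randomly selected users, and obtained the error $O(T^{-1/4})$ from $T$ reactions, uniformly in $N$. He compared this scheme with that of \cite{Beck}, and further methods of both kinds were compared in \cite{Vor}. We ask what the two kinds of information can give at best, when the manager is free to combine them.

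A \emph{sampled user} is drawn uniformly from $\{1,\dots,N\}$, independently of everything else. It discloses its route $R_i$ and may be asked for its reaction to any prices. Theorem \ref{th:1} in section \ref{sec:main} shows that, up to logarithmic factors, $n$ sampled users and
\begin{equation}\label{rate}
1+\min\{\varepsilon^{-1/3},(n\varepsilon)^{-1/2}\}
\end{equation}
aggregate measurements give the error $\varepsilon$. The number of links enters only through $\ln m$, and $N$ does not enter at all. Theorem \ref{th:2} in section \ref{sec:ex} shows that no algorithm does better. So a sample of fewer than $k$ users is useless in the worst case, and beyond this size the error is inversely proportional to the sample size.

Let us compare (\ref{rate}) with known results. The dual function of (\ref{NUM}) is smooth in the $\ell_1$-norm. For such functions regularized fast gradient methods make the gradient small at the rate $k^{-2}$, up to logarithms \cite{Nest,DG}. The exponent $2$ cannot be improved on the class of all $\ell_1$-smooth functions \cite{GN}. It was recently discovered that the rate $k^{-3}$ is attainable over the $\ell_1$-ball for functions that are smooth in the \emph{Euclidean} norm: see Ouyang \cite{Ouyang} for quadratics, and Mart\'inez-Rubio, Bullins, Guzm\'an, Molina \cite{MBGM} and Loginov et al.\ \cite{Log} for the general case. However, the Euclidean smoothness constant of our dual function can be of order $m$, and the resulting bound $m/k^3$ is no better than $k^{-2}$ for $k\le m$. The appropriate norm is generated by the matrix $RR^\top/N$, which the manager does not know. Our main tool, Lemma \ref{lem:2}, is a rule for selecting points from nested convex sets that works for all such norms at once.

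For the combination of exact and sampled gradients, Mahdavi and Jin \cite{MJ} obtained the objective error $O(1/n)$ with $O(\ln n)$ exact gradients. Jin, Karmarkar, Sidford and Wang \cite{JKSW} showed that one sample can be reused in all iterations of an accelerated method, which gives the Euclidean analogue of the second term in (\ref{rate}) for the objective value. Our Lemma \ref{lem:4} is an adaptation of their idea. The new parts of the paper are the first term in (\ref{rate}) and the lower bound matching both terms.

We count information only. The algorithms are centralized, and we make no claims about their running time. The upper bound covers binary routes, while the lower bound uses split traffic.

\emph{Notation.} Components of vectors carry upper indexes. We write $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_\infty$ for the Euclidean, $\ell_1$- and $\ell_\infty$-norms, $f'$ for the gradient, and $D(x,y)=f(x)-f(y)-\langle f'(y),x-y\rangle$. The probability simplex in $\mathbb R^M$ is $\mathbb S_M$. The letters $c,C$ and the $O$-symbols refer to positive absolute constants.

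\section{The main result}\label{sec:main}
We keep the hypotheses of \cite{Rokhlin}, except that second derivatives are not needed.

\begin{assumption}\label{as:1}
The functions $u_i$ are differentiable on $\mathbb R_+$, $u_i(0)=0$ and $0<u_i'(0)\le B$.
\end{assumption}

\begin{assumption}\label{as:2}
The functions $u_i(x)+N\sigma x^2/2$ are concave, where $\sigma>0$.
\end{assumption}

An algorithm knows $N,b,B,\sigma$. Measuring prices, rates and utilities in the units $B$, $B/\sigma$ and $B^2/\sigma$, we assume from now on that $B=\sigma=1$. In these units put
\[ \beta=\min\{1,b^1,\dots,b^m\}>0. \]
Let $\varphi_i(p)=N\max_{x\ge0}(u_i(x)-px)\ge0$ and $\theta_i=-\varphi_i'$, so that $\overline x^i(\lambda)=\theta_i(\langle R_i,\lambda\rangle)/N$. By the assumptions, $\theta_i$ is nonincreasing, $1$-Lipschitz and vanishes on $[1,\infty)$. The dual function and its gradient are
\[ q(\lambda)=\langle b,\lambda\rangle+\frac1N\sum_{i=1}^N\varphi_i(\langle R_i,\lambda\rangle),\qquad q'(\lambda)=b-R\overline x(\lambda). \]
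We have $q(0)\le1/2$, and by weak duality
\begin{equation}\label{weak}
u(x^*)\le q(\lambda)=u(\overline x(\lambda))+\langle\lambda,q'(\lambda)\rangle,\quad\lambda\ge0.
\end{equation}
Note also that $0\le u_i'\le1$ on $[0,\overline x^i(0)]$. Hence on $\mathbb R^m_+$
\begin{equation}\label{lip}
\err(\lambda)\le1,\qquad|\err(\lambda)-\err(\lambda')|\le\|\lambda-\lambda'\|_1.
\end{equation}

Passing from the dual gap to $\err$ by strong concavity, as in \cite{Beck,Rokhlin}, halves the exponent of the rate. To avoid this loss we solve several problems of the form
\begin{equation}\label{aux}
F(x)=f(x)+h(x)\to\min_{x\in Q},\qquad f(x)=\frac1N\sum_{i=1}^N\psi_i(\langle a_i,x\rangle).
\end{equation}
Here $Q\subset\mathbb S_M$, $M\ge2$, is a known nonempty compact convex set, and $h$ is a known continuous convex function on $Q$. The unknown vectors $a_i$ satisfy $\|a_i\|_\infty\le1$, and the unknown functions $\psi_i$ are convex with $1$-Lipschitz derivatives. An \emph{$\varepsilon$-solution} is a point of $Q$ where $F\le\min_QF+\varepsilon$. In Lemmas \ref{lem:1}--\ref{lem:4} the letter $x$ denotes a point of the simplex.

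The reduction imitates the proof of Ekeland's principle \cite{Eke}, and is related to the recursive regularization of \cite{AZ}.

\begin{lemma}\label{lem:1}
Let $0<\varepsilon\le1/2$, $S=\lceil\log_2(4/(\beta\varepsilon))\rceil$ and $\varepsilon_s=2^s\beta^2\varepsilon/(16S)$. Prices with $\err\le\varepsilon/2$ can be obtained from $\varepsilon_s$-solutions, $s=0,\dots,S-1$, of $S$ successively constructed problems (\ref{aux}) with $M=2m$. In these problems $f'(x)$, $x\in Q$, is found from one aggregate measurement, and $a_i$, $\psi_i'(\langle a_i,x\rangle)$ are found from the route and one reaction of user $i$.
\end{lemma}
\begin{proof}
Put $\eta=\beta\varepsilon/(8S)$, $r_s=2^{-s}/\beta$, $\lambda_0=0$, $q_0=q$, and
\[ \Lambda_s=\{\lambda\ge0:\|\lambda-\lambda_s\|_1\le r_s\}. \]
Let $\lambda_{s+1}\in\Lambda_s$ minimize $q_s$ over $\Lambda_s$ up to $\eta r_s/2=\varepsilon_sr_s^2$, and put $q_{s+1}=q_s+\eta\|\cdot-\lambda_{s+1}\|_1$.

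To write this step in the form (\ref{aux}), substitute $\lambda=\lambda_s+r_s(x_+-x_-)$ with $x=(x_+,x_-)\in\mathbb S_{2m}$, define $Q$ by the condition $\lambda\ge0$, and divide $q_s$ by $r_s^2$. Then
\[ a_i=(R_i,-R_i),\qquad\psi_i(t)=r_s^{-2}\varphi_i(\langle R_i,\lambda_s\rangle+r_st), \]
and $h$ collects the remaining, known, terms.

The functions $q_s$ are coercive on $\mathbb R^m_+$. We claim that their minimizers over $\mathbb R^m_+$ lie in $\Lambda_s$. For $s=0$ this follows from $\beta\|\lambda\|_1\le q(\lambda)$ and $q(0)\le1/2$. If the claim holds for $s$, and $\lambda$ minimizes $q_{s+1}$, then
\[ \min q_s+\eta\|\lambda-\lambda_{s+1}\|_1\le q_{s+1}(\lambda)\le q_s(\lambda_{s+1})\le\min q_s+\eta r_{s+1}, \]
which gives the claim for $s+1$.

Let $\lambda$ minimize $q_S$. Then $\|\lambda\|_1\le\sum_s r_s\le2/\beta$. By the optimality condition, $q'(\lambda)+v\ge0$ and $\langle\lambda,q'(\lambda)+v\rangle=0$ for some $v$ with $\|v\|_\infty\le S\eta$. Together with (\ref{weak}) this gives $\err(\lambda)\le2S\eta/\beta=\varepsilon/4$. By (\ref{lip}), $\err(\lambda_S)\le\varepsilon/4+r_S\le\varepsilon/2$.
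\end{proof}

Call a matrix $\Sigma$ \emph{admissible} if it is positive semidefinite and its diagonal entries do not exceed $1$. In this case $\langle\Sigma v,v\rangle\le\|v\|_1^2$. The matrix $\Sigma=N^{-1}\sum_ia_ia_i^\top$ is admissible. Since $(\psi_i'(s)-\psi_i'(t))^2\le(\psi_i'(s)-\psi_i'(t))(s-t)$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{coco}
\langle f'(x)-f'(y),v\rangle^2\le\langle f'(x)-f'(y),x-y\rangle\,\langle\Sigma v,v\rangle,\quad x,y\in Q,\ v\in\mathbb R^M.
\end{equation}

To use (\ref{coco}) without knowing $\Sigma$, consider the following game with a parameter $\gamma\in(0,1]$. The opponent secretly fixes an admissible matrix $\Sigma$. The game starts from a nonempty compact convex set $K\subset\mathbb S_M$. In each round we name a point $z\in K$ and a symmetric compact convex set $\mathcal T\ni0$ of tolerated displacements. The opponent must answer in one of two ways:
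\begin{itemize}
\item by a \emph{cut}, replacing $K$ with a nonempty compact convex subset disjoint from $z+\mathcal T$;
\item by a \emph{witness}, that is, a vector $d$ such that $\langle d,v\rangle^2\le\langle\Sigma v,v\rangle$ for all $v\in\mathbb R^M$, and $\langle d,v\rangle>\gamma$ for some $v\in\mathcal T$.
\end{itemize}

\begin{lemma}\label{lem:2}
There is a deterministic strategy, not depending on $\Sigma$, against which the opponent can give at most $C\gamma^{-1}\ln^2(2M/\gamma)$ answers.
\end{lemma}

Our potential is the Wills functional (see \cite{Vit}) of the image of $K$ under the witnesses, modified by an entropy term. We use two results from \cite{Prek}. First, marginals of log-concave functions are log-concave. Second, if nonnegative measurable functions on $\mathbb R^t$ satisfy $f_0((y+y')/2)^2\ge f_1(y)f_2(y')$ for all $y,y'$, then $(\int f_0)^2\ge\int f_1\int f_2$ (the Pr\'ekopa--Leindler inequality). Step 1 below is an analogue of Gr\"unbaum's inequality \cite{Gru}, and Step 2 follows the pattern of Maurey's argument \cite{Mau}.

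\begin{proof}
Put $\delta=\gamma/270$, $L=\ln(M/\delta)>6$ and $\kappa=\lceil20L/\delta\rceil$. We store the set $K$, the $t\times M$ matrix $U$ whose rows are $d_1/\delta,\dots,d_t/\delta$, where $d_s$ are the witnesses received so far, and a vector $\ell\in\mathbb Z^M_+$, initially zero. For $x\in\mathbb S_M$ and $y\in\mathbb R^t$ let
\begin{gather*}
H(x,y)=\kappa\sum_{j=1}^Mx^j(\ln x^j+\ell^j)+\frac12\|y-Ux\|^2,\\
I_K(y)=\min_{x\in K}H(x,y),\qquad W=W(K)=(2\pi)^{-t/2}\int_{\mathbb R^t}e^{-I_K(y)}\,dy.
\end{gather*}
For $t=0$ the integral means the value of the integrand. Let $x(y)$ be the unique minimizer in $I_K(y)$. In this proof $\E$ and $\PP$ refer to a random vector $y$ with density proportional to $e^{-I_K}$. Put
\[ z=\E x(y)\in K,\qquad w^j=2^{\ell^j}/M. \]
Before each round, as long as $z^j>w^j$ for some $j$, we increase such an $\ell^j$ by one and recompute $z$. We call this a \emph{doubling}. Since $z^j\le1$, we always have $\ell^j\le\log_2(2M)$, so the process stops with $z\le w$. Then put
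\begin{gather*}
K_y=\{x\in K:H(x,y)\le I_K(y)+3\},\qquad\varrho(g)=\E\max_{x,x'\in K_y}\langle g,x-x'\rangle,\\
\mathcal T=\{v:\langle g,v\rangle\le10\varrho(g)\text{ for all }g\in\mathbb R^M\},
\end{gather*}
and name $z$ and $\mathcal T$. As $\varrho$ is a seminorm, the support function of $\mathcal T$ is $10\varrho$.

By Pinsker's inequality, $a\ln a+a'\ln a'-(a+a')\ln\frac{a+a'}2\ge\frac{(a-a')^2}{2(a+a')}$ for $a,a'\ge0$, where $0/0=0$. Therefore
\begin{multline}\label{mid}
H(x,y)+H(x',y')-2H\Bigl(\frac{x+x'}2,\frac{y+y'}2\Bigr)\\
\ge\frac\kappa2\sum_{j=1}^M\frac{(x^j-x'^j)^2}{x^j+x'^j}+\frac14\|y-y'-U(x-x')\|^2.
\end{multline}

\emph{Step 1. A cut decreases $\ln W$ by at least $1/5$.} Let $K'$ be the new set. By strict separation there is $g$ such that
\begin{equation}\label{sep}
\max_{x\in K'}\langle g,x\rangle<\langle g,z\rangle-10\varrho(g).
\end{equation}
Put $K(\tau)=\{x\in K:\langle g,x\rangle\ge\tau\}$, $\Phi(\tau)=W(K(\tau))/W(K)$ and $X=\langle g,x(y)\rangle$. The function $(y,\tau)\mapsto I_{K(\tau)}(y)$ is convex, so $\Phi$ is log-concave. On the event $X\ge\tau$ we have $I_{K(\tau)}=I_K$, whence $\Phi(\tau)\ge\PP(X\ge\tau)$. It follows that $\PP(\Phi(X)\le a)\le a$ for $a\in[0,1]$. By Jensen's inequality,
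\[ \ln\Phi(\langle g,z\rangle)\ge\E\ln\Phi(X)\ge\int_0^1\ln a\,da=-1. \]
For $K''=K(\langle g,z\rangle)$ this means that $\E\exp(I_K-I_{K''})\ge e^{-1}$. So $K_y$ meets $K''$ with probability at least $e^{-1}-e^{-3}$. By Markov's inequality, the width of $K_y$ in the direction $g$ exceeds $10\varrho(g)$ with probability at most $0.1$. If $K_y$ meets $K''$ and its width is at most $10\varrho(g)$, then by (\ref{sep}) it misses $K'$, that is, $I_{K'}(y)>I_K(y)+3$. Thus
\[ W(K')/W(K)\le1-(e^{-1}-e^{-3}-0.1)(1-e^{-3})<0.8<e^{-1/5}. \]

\emph{Step 2. Doubling a weight $w^j$ decreases $\ln W$ by at least $0.4\kappa w^j$.} Let $W_1$ and $W_2$ be defined as $W$, with $H$ replaced by $H+\kappa x^j$ and $H-0.4\kappa x^j$ respectively. The new value of the potential is $W_1$. We have $\frac{(a-a')^2}{2(a+a')}\ge0.4a'-a$, since the form $3a^2-0.8aa'+0.2a'^2$ is nonnegative. Hence by (\ref{mid}), for all $x,x'\in K$,
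\[ 2I_K\Bigl(\frac{y+y'}2\Bigr)\le\bigl(H(x,y)+\kappa x^j\bigr)+\bigl(H(x',y')-0.4\kappa x'^j\bigr). \]
The Pr\'ekopa--Leindler inequality gives $W_1W_2\le W^2$. On the other hand,
\[ W_2\ge W\,\E e^{0.4\kappa x^j(y)}\ge We^{0.4\kappa z^j}\ge We^{0.4\kappa w^j}. \]

\emph{Step 3. A witness increases $\ln W$ by at most $L$.} Since $\|d\|_\infty\le1$, the values $\langle d,x\rangle/\delta$, $x\in K$, lie in $J=[-1/\delta,1/\delta]$. If $s$ is the new coordinate of $y$, the new function $I_K$ is at least $I_K(y)+\operatorname{dist}(s,J)^2/2$. Integrating over $s$, we see that $W$ is multiplied by at most $1+2/(\delta\sqrt{2\pi})\le e^L$.

Initially $\ln W\le\kappa\ln M$. At every moment $\ln W\ge-\kappa\log_2(2M)$, as is seen by bounding $I_K(y)$ by $H(x,y)$ with any fixed $x\in K$. Also, $\ln M+\log_2(2M)\le3L$, and initially $\|w\|_1=1$. Adding up Steps 1--3, we find that after $t'$ cuts and $t$ witnesses
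\begin{equation}\label{budget}
t'/5+0.4\kappa(\|w\|_1-1)\le3\kappa L+tL.
\end{equation}

\emph{Step 4. A witness is far from the previous ones.} Consider the round in which $d_t$ is given, so that $U$ has $t-1$ rows. Let $x\in K_y$ and $v=x-x(y)$. Applying (\ref{mid}) with $x'=x(y)$ and $y'=y$, we get
\[ \|Uv\|^2\le12,\qquad\sum_j\frac{(v^j)^2}{x^j+x^j(y)}\le\frac6\kappa. \]
If $x^j\le3x^j(y)$, the denominator is at most $4x^j(y)$. Otherwise it is at most $2|v^j|$. Take any $\alpha\in\mathbb R^{t-1}$ and put $g=d_t/\delta-U^\top\alpha$. Treating the two groups of coordinates separately, we obtain
\[ |\langle d_t/\delta,v\rangle|\le\sqrt{12}\,\|\alpha\|+\Bigl(\frac{24}\kappa\sum_jx^j(y)(g^j)^2\Bigr)^{1/2}+\frac{12}\kappa\|g\|_\infty. \]
The Cauchy--Schwarz and Jensen inequalities, and $z\le w$, now give
\[ \varrho(d_t/\delta)^2\le4\cdot180\Bigl(\|\alpha\|^2+\frac1\kappa\sum_jw^j(g^j)^2+\frac1{\kappa^2}\|g\|_\infty^2\Bigr). \]
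But $10\varrho(d_t)>\gamma$, so the left-hand side exceeds $27^2>720$. Thus for all $\alpha$
\begin{equation}\label{far}
\|\alpha\|^2+\frac1\kappa\sum_jw^j(g^j)^2+\frac1{\kappa^2}\|g\|_\infty^2>1.
\end{equation}
The weights never decrease, so (\ref{far}) also holds with any later value of $w$.

\emph{Step 5. There are fewer than $\kappa$ witnesses.} Suppose not, and let $w$ be the weights at the moment when $d_\kappa$ is given. By (\ref{budget}), $\|w\|_1\le11L$. By the definition of a witness, $d_s=\Sigma^{1/2}\zeta_s$ with $\|\zeta_s\|\le1$. Put
\[ A=\Sigma^{1/2}\operatorname{diag}(w)\Sigma^{1/2},\qquad\Gamma_t=\left(\frac{\langle A\zeta_r,\zeta_s\rangle}{\kappa\delta^2}+\frac{\langle\zeta_r,\zeta_s\rangle}{\kappa^2\delta^2}\right)_{r,s\le t}. \]
Admissibility gives $\tr A\le\|w\|_1$ and $\|\Sigma^{1/2}\zeta\|_\infty\le\|\zeta\|$ for all $\zeta$. The ratio $\det(I+\Gamma_t)/\det(I+\Gamma_{t-1})$ is the minimum of the quadratic form of $I+\Gamma_t$ over the vectors $(-\alpha,1)$. By (\ref{far}) it exceeds $2$. Hence $\det(I+\Gamma_\kappa)\ge2^\kappa$.

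Let $\nu=\lceil4\|w\|_1/(\kappa\delta^2)\rceil\le0.11\kappa/L+1$. Write $\Gamma_\kappa=\Gamma'+\Gamma''$, where $\Gamma'$ is the contribution of the $\nu$ largest eigenvalues of $A$. The other eigenvalues of $A$ are at most $\|w\|_1/\nu$. So both matrices are positive semidefinite, and
\[ \operatorname{rank}\Gamma'\le\nu,\qquad\tr\Gamma'\le\frac{\kappa\nu}4,\qquad\tr\Gamma''\le\kappa\Bigl(\frac14+\frac1{\kappa^2\delta^2}\Bigr)\le0.26\kappa. \]
It follows that
\[ 2^\kappa\le\det(I+\Gamma')\det(I+\Gamma'')\le(1+\kappa/4)^\nu e^{0.26\kappa}. \]
Since $\ln(1+\kappa/4)\le2L$ and $\ln2-0.26>1/3$, we get $\kappa\le6\nu L\le0.66\kappa+6L$. This contradicts $\kappa\ge20L/\delta$.

So $t<\kappa$, and (\ref{budget}) gives $t'\le20\kappa L$.
\end{proof}

We now insert this strategy into an accelerated level method of the type introduced by Lan \cite{Lan}. The observation that stable centers speed up such methods comes from \cite{MBGM,Log}; see also \cite{BGMM}, and \cite{BKLLS} for the stability of Steiner points. The idea that an unsuccessful step should expose a direction of large curvature is used for matrix games in \cite{KOS}.

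\begin{lemma}\label{lem:3}
Let $Q$ and $h$ be as in (\ref{aux}), and let $f$ be any differentiable convex function satisfying (\ref{coco}) with an unknown admissible matrix $\Sigma$. For $0<\varepsilon\le1$, an $\varepsilon$-solution can be found deterministically from $C\varepsilon^{-1/3}\ln^3(2M/\varepsilon)$ values of $f'$ at points of $Q$.
\end{lemma}
\begin{proof}
Let $x_*$ minimize $F$ on $Q$, and put $F_y=F-D(\cdot,y)$. The function $F_y$ is convex, and once $f'(y)$ is known, $F_y$ is known up to an additive constant. Taking $v=x-y$ in (\ref{coco}), we get
\[ 0\le D(x,y)\le\langle f'(x)-f'(y),x-y\rangle\le4,\quad x,y\in Q. \]
In particular, a minimizer of any $F_y$ is a $4$-solution. It remains to turn a $\Delta$-solution $x$, where $\varepsilon<\Delta\le4$, into a $(\Delta/2)$-solution using $O(\Delta^{-1/3}\ln^3(2M/\varepsilon))$ gradients, and to sum a geometric series.

Although the values of $f$ are not observed, $D(x,y)$ can be estimated. It equals $\int_0^1\chi(s)\,ds$, where $\chi(s)=\langle f'(y+s(x-y))-f'(y),x-y\rangle$ is nondecreasing with values in $[0,4]$. Hence, with $J=\lceil\log_2(32/\Delta)\rceil$, the number $\widehat D=\sum_{i=1}^J2^{-i}\chi(1-2^{-i})+4\cdot2^{-J}$ satisfies
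\begin{equation}\label{Dhat}
D(x,y)\le\widehat D\le2D(x,y)+\Delta/8.
\end{equation}

Put $\alpha=\Delta^{1/3}/4<1/2$ and $\gamma=\Delta^{1/3}/2<1$. Start the game from $K=Q$, and repeat the following step. Given the current $x,z,\mathcal T$, let $y=(1-\alpha)x+\alpha z$, compute $\widehat D$, and form
\[ K'=\{z'\in K:F_y(z')-F_y(x)\le\widehat D-\Delta/2\}. \]
\begin{enumerate}
\item If $K'=\emptyset$, stop and return $x$.
\item If $K'$ is nonempty and disjoint from $z+\mathcal T$, play it as a cut.
\item Otherwise take $z'\in K'\cap(z+\mathcal T)$, and put
\[ x'=(1-\alpha)x+\alpha z',\qquad\rho=\langle f'(x')-f'(y),x'-y\rangle. \]
If $\rho>\alpha\Delta/8$, play the witness $d=(f'(x')-f'(y))/\sqrt\rho$. If $\rho\le\alpha\Delta/8$, replace $x$ by $x'$ and leave the game position unchanged.
\end{enumerate}
The witness is legal by (\ref{coco}), since $\langle d,z'-z\rangle=\sqrt\rho/\alpha>\sqrt{\Delta/(8\alpha)}>\gamma$. When $x$ is replaced, the convexity of $F_y$ and (\ref{Dhat}) give
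\begin{align*}
F(x')-F(x)&\le\alpha(F_y(z')-F_y(x))+D(x',y)-D(x,y)\\
&\le\alpha\bigl(2D(x,y)+\Delta/8-\Delta/2\bigr)+\rho-D(x,y)\le-\alpha\Delta/4.
\end{align*}
So $F(x)$ never increases, and there are at most $4/\alpha$ replacements. By Lemma \ref{lem:2} the procedure stops after $O(\Delta^{-1/3}\ln^2(2M/\varepsilon))$ steps, each using at most $J+2$ gradients.

As long as $F(x)-F(x_*)>\Delta/2$, we have
\[ F_y(x_*)-F_y(x)\le F(x_*)-F(x)+D(x,y)<\widehat D-\Delta/2. \]
So $x_*$ stays in all the sets $K'$, and the procedure cannot stop. Hence it returns a $(\Delta/2)$-solution.
\end{proof}

The next lemma brings in the sampled users. It combines the contracting proximal method \cite{DN} with variance reduction \cite{JZ} and with the reuse of samples \cite{JKSW}. We implement the reuse by rounding to a randomly shifted grid, as in \cite{SZ}.

\begin{lemma}\label{lem:4}
Let $0<\varepsilon\le1$, let $T\le\lceil1/\varepsilon\rceil$ be a positive integer, and put $J=\lceil C\ln(2M/\varepsilon)\rceil$. With probability at least $1-\varepsilon$, an $\varepsilon$-solution of (\ref{aux}) can be found from $JT$ independent uniformly sampled pairs $(a_i,\psi_i')$ and $O\bigl(J+J\sqrt{\ln M/(T\varepsilon)}\bigr)$ values of $f'$.
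\end{lemma}
\begin{proof}
Fix $x_0=z_0\in Q$. Moving the linear function $\langle f'(x_0),\cdot\rangle$ from $f$ to $h$, we may assume that $\|f'\|_\infty\le2$ on $Q$. The Bregman divergence
\[ V(x,y)=\sum_j(x^j+1/M)\ln\frac{x^j+1/M}{y^j+1/M},\quad x,y\in\mathbb S_M, \]
satisfies $\|x-y\|_1^2/4\le V(x,y)\le2\ln(M+1)$ and is $2M$-Lipschitz in $y$ with respect to $\|\cdot\|_\infty$. Put
\[ \nu=\frac{1024}T,\qquad t_*=\left\lceil\sqrt{\frac{16\nu\ln(M+1)}\varepsilon}\right\rceil,\qquad\tau=\frac\varepsilon{4Mt_*(1+\nu)},\qquad\alpha_t=\frac2{t+2}. \]

\emph{The ideal sequence.} For $0\le t<t_*$ let $z_t^*$ minimize over $Q$ the function
\[ \Psi_t(z)=\alpha_t^{-1}f((1-\alpha_t)x_t+\alpha_tz)+h_t(z),\qquad h_t=h+\nu\alpha_tV(\cdot,z_t). \]
Take a cubic grid of mesh $\tau$ with a fresh uniform shift. Let $z_{t+1}$ be the least-norm minimizer of $h$ over the intersection of $Q$ with the closure of the cell containing $z_t^*$. Put $x_{t+1}=(1-\alpha_t)x_t+\alpha_tz_{t+1}$.

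Let $x_*$ minimize $F$ and let $\Delta_t=F(x_t)-F(x_*)$. We have $\Psi_t(z_t^*)+\nu\alpha_tV(x_*,z_t^*)\le\Psi_t(x_*)$. Together with convexity and the bounds $h(z_{t+1})\le h(z_t^*)$, $\|z_{t+1}-z_t^*\|_\infty\le\tau$, this gives
\[ \Delta_{t+1}\le(1-\alpha_t)\Delta_t+\nu\alpha_t^2\bigl(V(x_*,z_t)-V(x_*,z_{t+1})\bigr)+2M\tau(1+\nu). \]
Divide by $\alpha_t^2$ and sum, using $\alpha_0=1$ and $(1-\alpha_t)/\alpha_t^2\le1/\alpha_{t-1}^2$. We get
\[ \Delta_{t_*}\le8\nu\ln(M+1)/t_*^2+2M\tau t_*(1+\nu)\le\varepsilon. \]

\emph{Approximating $z_t^*$.} Fix $t$ and write $\alpha=\alpha_t$, $\mu=\nu\alpha$, $\eta=1/(256\alpha)$, $z^*=z_t^*$, $G=\Psi_t-\Psi_t(z^*)$, and
\[ x(v)=(1-\alpha)x_t+\alpha v,\qquad\pi_i(v)=\psi_i'(\langle a_i,x(v)\rangle). \]
An epoch starts at $v_0\in Q$, evaluates $f'(x(v_0))$, and makes $T$ steps with independent uniform indexes $i_s$:
\begin{gather*}
g_s=f'(x(v_0))+(\pi_{i_s}(v_s)-\pi_{i_s}(v_0))a_{i_s},\\
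v_{s+1}=\arg\min_{v\in Q}\{\langle g_s,v\rangle+h_t(v)+V(v,v_s)/\eta\}.
\end{gather*}
The error $\zeta_s=g_s-f'(x(v_s))$ has zero conditional mean. Since $\psi_i'$ is nondecreasing and $1$-Lipschitz, and $z^*$ is optimal,
\[ N^{-1}\sum_i(\pi_i(v)-\pi_i(z^*))^2\le2D(x(v),x(z^*))\le2\alpha G(v). \]
Hence $\E\|\zeta_s\|_\infty^2\le16\alpha\,\E(G(v_s)+G(v_0))$. The first term of $\Psi_t$ is convex and $\alpha$-smooth in the $\ell_1$-norm. So the optimality of $v_{s+1}$ gives
\begin{multline*}
G(v_{s+1})+(\mu+1/\eta)V(z^*,v_{s+1})-V(z^*,v_s)/\eta\\
\le\langle\zeta_s,z^*-v_{s+1}\rangle-\Bigl(\frac1{4\eta}-\frac\alpha2\Bigr)\|v_{s+1}-v_s\|_1^2\le\langle\zeta_s,z^*-v_s\rangle+2\eta\|\zeta_s\|_\infty^2.
\end{multline*}
The expectation of the right-hand side is at most $\E(G(v_s)+G(v_0))/8$. Put $Y=G+\mu V(z^*,\cdot)$ and sum over $s$. As $1/\eta=\mu T/4$, we get
\[ \frac78\sum_{s=1}^T\E Y(v_s)\le\frac T4\,\E Y(v_0). \]
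Thus a uniformly chosen iterate, used to start the next epoch, multiplies $\E Y$ by at most $2/7$. We start the first epoch at the minimizer of $h_t$, where $Y\le4+2\mu\ln(M+1)$. After $J$ epochs we have a point $\widehat z$ with
\[ \E\|\widehat z-z^*\|_1^2\le(2/7)^J\bigl(16/\mu+8\ln(M+1)\bigr)\le(\varepsilon\tau/t_*)^2. \]
The last inequality holds for large $C$, since $1/\mu$, $1/\tau$ and $t_*$ are polynomially bounded in $M/\varepsilon$.

\emph{Reusing the sample.} The algorithm follows the ideal recursion with $\widehat z$ in place of $z_t^*$, using the same $JT$ indexes for all $t$. The ideal sequence depends only on the grid shifts, so it is independent of these indexes. Therefore the last estimate applies to the epochs run from the ideal data $(x_t,z_t)$. The fresh grid puts $\widehat z$ and $z_t^*$ in different cells with probability at most $\E\|\widehat z-z_t^*\|_1/\tau\le\varepsilon/t_*$. Outside the union of these $t_*$ events, the algorithm reproduces the ideal sequence.
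\end{proof}

\begin{theorem}\label{th:1}
Let Assumptions \ref{as:1}, \ref{as:2} hold with $B=\sigma=1$. Let $0<\varepsilon\le1/2$ and $L=\ln(2m/(\beta\varepsilon))$. For every $n\ge0$ there is an algorithm which uses at most $n$ sampled users and at most
\begin{equation}\label{main}
CL^4\left(1+\min\left\{\frac1{(\beta^2\varepsilon)^{1/3}},\frac1{(\beta^2\varepsilon n)^{1/2}}\right\}\right)
\end{equation}
aggregate measurements, and returns prices $\widehat\lambda\ge0$ with $\E\err(\widehat\lambda)\le\varepsilon$. For $n=0$ the algorithm is deterministic.
\end{theorem}
\begin{proof}
In Lemma \ref{lem:1} we have $S=O(L)$ and $\varepsilon_s\le1$ for $s<S$. Solving its problems by Lemma \ref{lem:3} requires no users and
\[ O\Bigl(L^3\sum_s\varepsilon_s^{-1/3}\Bigr)=O\bigl(L^{10/3}(\beta^2\varepsilon)^{-1/3}\bigr) \]
measurements. This gives the first bound in (\ref{main}).

For the second bound, let $J=O(L)$ correspond to the accuracy $\varepsilon_0$ in Lemma \ref{lem:4}. If $n\ge SJ$, solve each of the $S$ problems to this accuracy, with a fresh sample and $T=\min\{\lfloor n/(SJ)\rfloor,\lceil1/\varepsilon_0\rceil\}$. The number of measurements is
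\[ O\bigl(SJ+SJ\sqrt{L/(T\varepsilon_0)}\bigr)=O\bigl(L^{5/2}+L^4(\beta^2\varepsilon n)^{-1/2}\bigr), \]
and by (\ref{lip}) the expected error is at most $\varepsilon/2+S\varepsilon_0\le\varepsilon$. If $1\le n<SJ$, the deterministic algorithm already meets the second bound. Indeed, it makes $O(L^4a^{2/3})=O(L^4(1+a))$ measurements, where $a=(\beta^2\varepsilon L^2)^{-1/2}=O((\beta^2\varepsilon n)^{-1/2})$.
\end{proof}

In other words, once $k$ exceeds a polylogarithmic threshold, $k$ measurements and $n$ users give the error $\beta^{-2}k^{-2}(n+k)^{-1}$ up to logarithms. In the same units, the bound for the fast gradient method given in \cite{Rokhlin} is $2m/k$.

Lemma \ref{lem:3} is not specific to networks. Condition (\ref{coco}) holds for every convex quadratic whose Hessian has entries bounded by $1$, and for the logistic loss with features in $[-1,1]^m$. All these functions can be minimized over the $\ell_1$-ball at the rate $k^{-3}$, up to logarithms, from their gradients alone.

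\section{Examples}\label{sec:ex}
\begin{example}\label{ex:1}
Take the quadratic utilities $u_i(x)=\alpha_ix-N\sigma_ix^2/2$ with $0<\alpha_i\le1\le\sigma_i$, which are the principal case in \cite{Rokhlin}. Here $\theta_i(p)=(\alpha_i-p)^+/\sigma_i$. The reaction to zero prices gives $\theta_i(0)=\alpha_i/\sigma_i$. If every link is then priced at $\theta_i(0)/(2m)$, the route price lies in $(0,\alpha_i/2]$, and the second reaction gives $\sigma_i$. So $n$ sampled users cost only $2n$ reactions.

By Theorem \ref{th:1}, for fixed $\beta$ and up to logarithms, each of the following budgets is enough for the error $\varepsilon$.
\begin{center}
\def\arraystretch{1.3}
\begin{tabular}{c|c|c|c|c}
\hline
Individual reactions & $0$ & $\varepsilon^{-1/2}$ & $\varepsilon^{-2/3}$ & $\varepsilon^{-1}$\\
\hline
Aggregate measurements & $\varepsilon^{-1/3}$ & $\varepsilon^{-1/4}$ & $\varepsilon^{-1/6}$ & $1$\\
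\hline
\end{tabular}
\end{center}
\end{example}

\begin{example}\label{ex:2}
Consider a chain of $d$ hops, where hop $j$ consists of two parallel links $(j,+)$ and $(j,-)$. Every user crosses all the hops and has the utility $x-Nx^2/2$, so $\theta_i(p)=(1-p)^+$. The users differ only in how they split their traffic.

Let $G$ be a $(d+2)\times d$ matrix of full rank, let $A=G^\top G$, and let $\tau>0$ satisfy $\tau|G_{rj}|\le1/2$ for all $r,j$. Divide the users into $2P$ equal groups, where $P\ge d+2$. For $r\le d+2$ and $s=\pm1$, the \emph{special} group $(r,s)$ sends the share $1/2\pm\tau sG_{rj}$ through the link $(j,\pm)$. The other groups split evenly. For $\varkappa>0$ and the first coordinate vector $e_1$, let the capacities be
\[ b_\pm=\frac14\mathbf 1\mp\frac{\tau^2\varkappa}Pe_1. \]

For prices $\lambda=(\lambda_+,\lambda_-)$ put $y=\lambda_+-\lambda_-$. The group $(r,s)$ faces the route price $\|\lambda\|_1/2+\tau s(Gy)^r$. If $\|\lambda\|_1=1$, all route prices are at most $1$, and the load vectors of the two families of links are $\frac14\mathbf 1\mp(\tau^2/P)Ay$. Put $v=A^{-1}e_1$. If $\varkappa\|v\|_1\le1$, there is $\lambda^*\ge0$ with
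\begin{equation}\label{eq}
\|\lambda^*\|_1=1,\qquad\lambda^*_+-\lambda^*_-=\varkappa v.
\end{equation}
At these prices every link is exactly full, so $x^*=\overline x(\lambda^*)$.
\end{example}

We will take $G$ at random. Wishart matrices were introduced into lower bounds for gradient methods by Braverman, Hazan, Simchowitz and Woodworth \cite{BHSW}. Since sampled users disclose rows of $G$, we need a version allowing multiplication from both sides. We use the following fact \cite[Section 3.2]{Mui}. If $Z$ is a $p\times d$ matrix with independent standard normal entries, $p\ge d$, and $e$ is a unit vector, then $1/\langle(Z^\top Z)^{-1}e,e\rangle$ has the law $\chi^2_{p-d+1}$. In particular,
\begin{equation}\label{wish}
\E\tr(Z^\top Z)^{-1}=d\quad\text{if }p=d+2.
\end{equation}

\begin{lemma}\label{lem:5}
Let $G$ be a $(d+2)\times d$ standard Gaussian matrix and $A=G^\top G$. Suppose that an algorithm makes a bounded number of adaptive right queries $y\mapsto Gy$ and left queries $z\mapsto G^\top z$, and that it uses every answer $G^\top z$ as a right query. Let $\Pi_Y$ be the orthogonal projector onto the span $Y$ of the right queries. Then
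\[ \E\tr(\Pi_YA^{-1})\le\E\dim Y. \]
\end{lemma}
\begin{proof}
Let $Z$ be the span of the left queries. Knowing the answers is the same as knowing $G-\Pi_{Z^\perp}G\Pi_{Y^\perp}$, which is an orthogonal projection of the Gaussian vector $G$. Each query enlarges the range of this projection in a way determined by the past. By induction, given the transcript, $\Pi_{Z^\perp}G\Pi_{Y^\perp}$ is a standard Gaussian map from $Y^\perp$ to $Z^\perp$. Furthermore, $\Pi_ZG\Pi_{Y^\perp}=0$, because $G^\top Z\subset Y$.

Condition on the transcript and put $s=\dim Y$. In an orthonormal basis adapted to $Y\oplus Y^\perp$ we can write $G=(G_1,\Pi_{Z^\perp}G_2)$, where $G_1$ is known and $G_2$ is a $(d+2)\times(d-s)$ standard Gaussian matrix. Let $\Pi$ be the projector onto the orthogonal complement of the range of $G_1$. The block of $A^{-1}$ corresponding to $Y^\perp$ is
\[ \bigl(G_2^\top\Pi_{Z^\perp}\Pi\,\Pi_{Z^\perp}G_2\bigr)^{-1}. \]
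The matrix $\Pi_{Z^\perp}\Pi\,\Pi_{Z^\perp}$ has eigenvalues in $[0,1]$ and rank at most $d+2-s$. So it is dominated by a projector of rank $d+2-s$, determined by the transcript. By (\ref{wish}), the conditional expectation of the trace of the block is at least $d-s$. It remains to subtract this from $\E\tr A^{-1}=d$.
\end{proof}

\begin{theorem}\label{th:2}
Let $k\ge1$ and $n\ge0$. For every randomized algorithm using at most $k$ aggregate measurements and $n$ sampled users, there is a network from Example \ref{ex:2} with $m\le Ck$ and $\beta\ge1/5$, on which the returned prices satisfy
\[ \E\err(\widehat\lambda)\ge\frac c{k^2(n+k)\ln(2k)}. \]
The number $N$ of users can be taken arbitrarily large.
\end{theorem}
\begin{proof}
Let $G$ be standard Gaussian, $d\ge3$. Write $G=(g,G')$ and $g=G'\xi+g_\perp$, where $g_\perp$ is orthogonal to the range of $G'$. Then
\[ v=A^{-1}e_1=(1,-\xi)/\|g_\perp\|^2,\qquad\|Gv\|=1/\|g_\perp\|. \]
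Here $\|g_\perp\|^2$ has the law $\chi^2_3$. Given $G'$, the vector $\xi$ is centered normal with covariance $(G'^\top G')^{-1}$, so $\|\xi\|^2$ is distributed as a ratio of independent $\chi^2_{d-1}$ and $\chi^2_4$ variables. Using also (\ref{wish}), we find an absolute integer constant $a\ge2$ such that the event
\[ \Omega_0=\Bigl\{\|Gv\|\le a,\ \ \frac{\sqrt d}a\le\|v\|\le a\sqrt d,\ \ \tr A^{-1}\le a^2d,\ \ \max_{r,j}|G_{rj}|\le a\sqrt{\ln d}\Bigr\} \]
has probability at least $0.9$ for all $d\ge3$. Put $C_0=800a^4$ and
\[ d=C_0k,\quad P=d+2+C_0n,\quad\tau=\frac1{2a\sqrt{\ln d}},\quad\varkappa=\frac1{ad},\quad\varepsilon=\frac{\tau^2\varkappa^2}{16a^4P}. \]
Let $N$ be any multiple of $2P$. On $\Omega_0$ the network of Example \ref{ex:2} is well defined, $\beta\ge1/5$, and (\ref{eq}) holds.

\emph{Good prices expose a small singular direction of $G$.} Suppose that $\Omega_0$ occurs and $\err(\widehat\lambda)\le\varepsilon$. Put $\widehat x=\overline x(\widehat\lambda)$, $\widehat\theta_i=N\widehat x^i$ and $\theta_i^*=Nx^{*,i}$. The function $u(x)+\langle\lambda^*,b-Rx\rangle$ is $N$-strongly concave, and its maximum over $\mathbb R^N_+$ is $u(x^*)$, attained at $x^*$. Hence
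\begin{equation}\label{close}
\frac1{2N}\sum_i(\widehat\theta_i-\theta_i^*)^2\le u(x^*)-u(\widehat x)+\langle\lambda^*,R\widehat x-b\rangle\le2\varepsilon.
\end{equation}
Each group is a fraction $1/(2P)$ of the users, so $(\widehat\theta_i-\theta^*_i)^2\le8P\varepsilon<1/16$. Also, $\theta_i^*\ge1/2-\tau\varkappa a\ge1/4$. Thus every $\widehat\theta_i$ is positive, and equals one minus the route price. Put $\widehat v=(\widehat\lambda_+-\widehat\lambda_-)/\varkappa$. Pairing the groups $(r,1)$ and $(r,-1)$ in (\ref{close}), we get
\[ \frac{\tau^2\varkappa^2}P\|G(\widehat v-v)\|^2\le4\varepsilon,\quad\text{that is,}\quad\|G(\widehat v-v)\|\le\frac1{2a^2}. \]
Since $\tr A^{-1}\le a^2d$, it follows that $\|\widehat v-v\|\le\sqrt d/(2a)$. So $\|\widehat v\|\ge\sqrt d/(2a)$ and $\|G\widehat v\|\le2a$. By the Cauchy--Schwarz inequality, the unit vector $e=\widehat v/\|\widehat v\|$ satisfies
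\begin{equation}\label{ray}
\langle A^{-1}e,e\rangle\ge\|Ge\|^{-2}\ge d/(16a^4).
\end{equation}

\emph{The algorithm cannot find such a direction.} An aggregate measurement is simulated as follows. The right query $G(\lambda_+-\lambda_-)$ determines the rates of all groups. The loads are then determined by the left query $G^\top z$, where $z^r$ is the difference between the rates of the groups $(r,1)$ and $(r,-1)$. A sampled user from a special group is simulated by the left query that returns its row of $G$. Other sampled users need no query. Outside $\Omega_0$ we use the same formulas, and let the algorithm stop and return $0$ if it receives an impossible answer.

Add the right queries required in Lemma \ref{lem:5}, and the final right query $\widehat v$. The expected number of sampled special users is at most $n(d+2)/P\le2k$. Hence
\[ \E\dim Y\le2k+2k+1\le5k. \]
Inequality (\ref{ray}) implies $\tr(\Pi_YA^{-1})\ge d/(16a^4)$. So by Lemma \ref{lem:5} and Markov's inequality,
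\[ \PP\bigl(\Omega_0\cap\{\err(\widehat\lambda)\le\varepsilon\}\bigr)\le80a^4k/d=0.1. \]
Consequently $\E(\err(\widehat\lambda)\mid\Omega_0)\ge8\varepsilon/9$, and the same bound holds for some fixed $G\in\Omega_0$. Finally, $\varepsilon=1/(64a^8Pd^2\ln d)$ has the stated order.
\end{proof}

\section{Conclusion}
Theorems \ref{th:1} and \ref{th:2} determine, up to logarithmic factors and for fixed $\beta\le1/5$, how much information is needed to price a network with many links and users. The optimal error is $k^{-2}(n+k)^{-1}$, and it equals $k^{-3}$ when only the aggregate traffic is observed. The lower bound concerns networks with at least a constant multiple of $k$ links. Some restriction of this kind is necessary, since for a fixed number of links the ellipsoid method converges geometrically \cite{Vor}.

Three questions remain open. We do not know whether the lower bound holds for binary routing matrices. For quadratic utilities the result is also sharp in the number of individual reactions, but for general utilities our algorithm questions each sampled user up to $O(k)$ times, and this may be unnecessary. Finally, it would be interesting to attain the rate $k^{-3}$ by a method in which each link uses only its own load.

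\end{document}
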